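# How Much Envy Can Group Envy-Freeness Hide?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group envy-freeness relaxes envy-freeness by averaging envy over a pair of groups. This makes fair classifiers easier to train, but an average can conceal the envy of individuals. We determine how much it can conceal. Suppose that a randomized classifier with $d$ classes is group envy-free for all pairs of groups of mass at least $\gamma$. We prove that its worst-case mean individual envy is $\gamma^{\Theta(1/\sqrt d)}$ for small $\gamma$, and is $(\ln(1/\gamma))^{-2+o(1)}$ when $d$ is unrestricted. More generally, we find the group size needed to keep envy at most $\beta$ on all but an $\alpha$ fraction of pairs. Our bounds on $\ln(1/\gamma)$ match up to logarithmic factors in $1/\beta$, and up to constants at high accuracy. The main tool is a theorem on signed low-rank matrices, which converts a dense set of envious pairs into a pair of envious groups.

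## CCS CONCEPTS

• **Theory of computation** → **Machine learning theory**; • **Applied computing** → *Economics*.

## KEYWORDS

Group envy-freeness, individual fairness, subgroup fairness, low-rank matrices

## 1 INTRODUCTION

Fairness definitions in machine learning protect either individuals or groups. Guarantees to individuals are more persuasive, while guarantees to groups are easier to enforce. A prominent compromise enforces a group definition on a very rich collection of groups, in the hope of approaching the individual definition [12, 15, 16].

Envy-freeness is a natural test of this hope. Its individual version asks that nobody prefer another person's lottery over classes to her own [2]. Hossain, Mladenovic, and Shah [13] introduced a group version, which asks that the average envy from one group to another be nonpositive. They allow arbitrary groups, and show that exponentially many such constraints generalize from a polynomial sample. In their simulations, penalizing envy among just four groups controls individual envy almost as well as penalizing it directly.

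It has remained unclear what group constraints guarantee to individuals. For statistical parity this is easy to answer: if many people are treated badly, they form a large group that is treated badly. Envy, however, is a relation between two people. Nearly everyone may envy nearly everyone else, while every large pair of groups contains enough pairs with negative envy to cancel the rest.

We therefore ask: *How small must the protected groups be before group envy-freeness implies envy-freeness?*

### 1.1 Our Contributions

Section 3 states the answer. To keep envy at most $\beta$ on all but an $\alpha$ fraction of pairs, one must protect groups of mass $\gamma$, where

$$\ln\frac1\gamma\;\approx\;\ln\frac1\alpha+\sqrt{\ln\frac1\alpha\cdot\min\Big\{d,\frac1\beta\Big\}},$$

and this also suffices. Here $\approx$ hides a factor $O(\ln(1/\beta))$ in each direction. Thus the relaxation converges to envy-freeness, uniformly in the number of classes. But the groups required are exponentially small, and no collection of larger groups can replace them.

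Section 4 shows that nothing similar happens for group equitability, statistical parity, or deterministic classifiers.

Section 5 proves the upper bounds. Among distributions on envious pairs, we choose one that minimizes an entropic potential, and show that its marginals yield two envious groups.

Section 6 gives matching constructions. In one, 99% of all pairs are envious, yet there is no group envy among groups of mass at least $e^{-c\sqrt d}$. We also determine the threshold, up to logarithmic factors, when utilities are not normalized.

### 1.2 Related Work

**Envy-freeness in machine learning.** Balcan et al. [2] and Hossain et al. [13] study generalization of the individual and group notions, respectively. Do et al. [8, Appendix B] observe that a group notion implies the individual one when preferences and policies are nearly constant within groups. Applied to a fine grid, this argument gives $\ln(1/\gamma)=O(\ln(1/\alpha)+d\ln(1/\beta))$. We know of no better earlier bound, and of no earlier lower bound.

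**Low-rank matrices.** Lovett [17] and Sudakov and Tomon [19] find monochromatic rectangles of mass $\exp(-\widetilde O(\sqrt d))$ in Boolean matrices of rank $d$. Barak et al. [3] prove a related reweighting theorem. Hunter et al. [14] find constant submatrices of mass $\exp(-O(t\sqrt d))$ when the entries lie in $\{0,\dots,t\}$. They also obtain the exponent $\sqrt{d\ln(1/\alpha)}$ for disjoint pairs of sets; see [5] for a counterpart in communication complexity. Our Theorem 3 has a different conclusion, a bound on the average entry. It allows real entries of both signs and depends only logarithmically on the accuracy.

**Communication complexity.** Gopalan et al. [10] show that estimating the inner product of two distributions within $\beta$ takes $\widetilde\Theta(\beta^{-2/3})$ bits. We need only one rectangle with one-sided error, and the exponent turns out to be $1/2$. Our constructions adapt the product distribution for disjointness [1] and the gap orthogonality problem [18].

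**Entropy methods.** Conditioning to remove correlation is familiar from correlation rounding [4] and stochastic localization [9]. Gowers et al. [11] also argue from the minimizer of an entropic functional. The passage from an entropy inequality to a norm inequality in Lemma 2 is the standard duality of [6].

## 2 PRELIMINARIES

Let $[d]=\{1,\dots,d\}$ be the set of classes, where $d\ge2$, and let $\Delta([d])$ be the set of distributions on it. Individuals are drawn from a probability space $(\mathcal X,P)$. All sets and functions are measurable, and all implied constants are absolute.

**Classifiers and utilities:** A classifier $h$ gives individual $x$ a lottery $p_x\in\Delta([d])$. Her utilities form a vector $u_x\in[0,1]^d$. As in [13], utilities are normalized, $\sum_yu_x(y)=1$, unless we say otherwise. The envy of $x$ for $\hat x$ is

$$M(x,\hat x)=\langle u_x,p_{\hat x}\rangle-\langle u_x,p_x\rangle\in[-1,1].$$

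**Distributions:** For a function $N$ on pairs, write $N(\mu,\nu)=\mathbb E_{\mu\otimes\nu}N$. Let $P_G$ be $P$ conditioned on $G$. A distribution $\mu$ is *$U$-spread* if $\mu\le U\cdot P$.

**Entropy:** We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats. A distribution $\pi$ on pairs with marginals $\mu,\nu$ has mutual information $I(\pi)=\mathrm{KL}(\pi\|\mu\otimes\nu)$. We use the following standard facts [7]. First,

$$\mathrm{KL}(\pi\|P\otimes P)=I(\pi)+\mathrm{KL}(\mu\|P)+\mathrm{KL}(\nu\|P).\tag{1}$$

Second, for a mixture $\pi=\sum_jt_j\pi_j$,

$$\sum_jt_j\mathrm{KL}(\pi_j\|Q)=\mathrm{KL}(\pi\|Q)+\sum_jt_j\mathrm{KL}(\pi_j\|\pi).\tag{2}$$

Third, $I$ is concave in the law of one coordinate when the conditional law of the other is fixed. Finally, relative entropy with respect to a product measure is at least the sum of the relative entropies of the coordinates.

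## 3 THE GROUP SIZE THRESHOLD

**Group envy-freeness:** The group envy of $G$ for $\widehat G$ is $M(P_G,P_{\widehat G})$ [13]. We call $h$ *$(\gamma,\epsilon)$-GEF* if this is at most $\epsilon$ whenever $P(G),P(\widehat G)\ge\gamma$.

**Individual envy-freeness:** Following [2], $h$ is *$(\alpha,\beta)$-EF* if $(P\otimes P)(M>\beta)\le\alpha$. Its *mean envy* is $\mathbb E_{P\otimes P}\max\{M,0\}$.

**Definition 1.** *Let $\gamma^*$ be the supremum of all $\gamma$ such that, for every population with $d$ classes and every $\epsilon\ge0$, each $(\gamma,\epsilon)$-GEF classifier is $(\alpha,\epsilon+\beta)$-EF. The* **threshold** *is $L^*=L^*(d,\alpha,\beta)=\ln(1/\gamma^*)$.*

Throughout, $\alpha,\beta\in(0,1/100]$, $\kappa=\ln(1/\alpha)$, and $\lambda=\ln(1/\beta)$.

**Theorem 1.** *Let $k=\min\{d,1/\beta\}$. Then*

$$\Omega\big(\kappa+\sqrt{\kappa k}/\lambda\big)\le L^*\le O\big(\lambda(\kappa+\sqrt{\kappa k})\big).$$

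*Moreover, if $\alpha\le\beta\le(25d)^{-4}$, then*

$$L^*=\Theta\big(\kappa+\sqrt{d\kappa\lambda}\big).$$

*The lower bounds hold already for $\epsilon=0$.*

The upper bounds follow from Theorems 4 and 5, and the lower bounds from Theorems 6 and 7.

**Corollary 1.** *Let $\mathrm{Env}(d,\gamma)$ be the supremum of the mean envy of $(\gamma,0)$-GEF classifiers with $d$ classes.*

1. *There is a constant $C$ such that $\mathrm{Env}(d,\gamma)=\gamma^{\Theta(1/\sqrt d)}$ for all $\gamma\le d^{-C\sqrt d}$.*
2. *As $\gamma\to0$, $\ \sup_d\mathrm{Env}(d,\gamma)=(\ln(1/\gamma))^{-2+o(1)}$.*

*Proof.* An $(\alpha,\beta)$-EF classifier has mean envy at most $\alpha+\beta$. Any other classifier has mean envy at least $\alpha\beta$. Put $L=\ln(1/\gamma)$.

For part 1, take $\alpha=\beta\le(25d)^{-4}$, so that $L^*=\Theta(\lambda\sqrt d)$. Choose $\lambda$ to be a small constant multiple of $L/\sqrt d$ for the upper bound, and a large one for the lower bound.

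For part 2, taking $\alpha=\beta=C'(\ln L)^3/L^2$ with $C'$ large gives $L^*<L$ for every $d$. Taking $\alpha=1/100$, $\beta=c/(L\ln L)^2$ with $c$ small, and $d\ge1/\beta$ gives $L^*>L$. □

## 4 SPECIAL CASES WHERE LARGE GROUPS SUFFICE

Let $w_x=\langle u_x,p_x\rangle$. A classifier is $\epsilon$-group-equitable on two groups if their averages of $w$ differ by at most $\epsilon$ [13].

**Theorem 2.**

1. *If $h$ is $\epsilon$-group-equitable on all pairs of groups of mass at least $\gamma$, then $w$ varies by at most $\epsilon$ outside a set of mass at most $2\gamma$.*
2. *If $h$ is deterministic and $(\alpha/d,\epsilon)$-GEF, then it is $(\alpha,\epsilon)$-EF.*

*Proof.* For part 1, let $s$ be minimal with $P(w\le s)\ge\gamma$, and let $s'$ be maximal with $P(w\ge s')\ge\gamma$. Comparing these two groups gives $s'-s\le\epsilon$. The sets $\{w<s\}$ and $\{w>s'\}$ each have mass at most $\gamma$.

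For part 2, let $\widehat G_y$ be the set of individuals assigned class $y$, and let $G_y=\{x:u_x(y)-w_x>\epsilon\}$. One of these two groups has mass below $\alpha/d$. Hence $(P\otimes P)(M>\epsilon)=\sum_yP(G_y)P(\widehat G_y)\le\alpha$. □

When everyone has the same utility function, $M(x,\hat x)=w_{\hat x}-w_x$, so part 1 also covers statistical parity. The exponential threshold therefore requires both randomization and heterogeneous preferences. This is the setting for which envy-free classification was proposed [2].

## 5 FROM GROUPS TO INDIVIDUALS

Lemma 1 reduces the problem to one about finite matrices. Theorem 3 solves that problem using only the rank, which gives Theorem 4. We then use Lemma 2 and the normalization of utilities to remove the dependence on $d$ in Theorem 5.

**Lemma 1.** *Suppose $h$ is $(\gamma,\epsilon)$-GEF but not $(\alpha,\epsilon+\beta)$-EF. Then there are a finite probability space $(X,P)$ with $P>0$, vectors $u_x,p_x\in\Delta([d])$, and numbers $c_x$ such that the matrix $N(x,\hat x)=c_x-\langle u_x,p_{\hat x}\rangle$ satisfies the following.*

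1. *$|N|\le2$ entrywise, and $N$ has rank at most $d$.*
2. *The set $S=\{N\le0\}$ has $(P\otimes P)(S)\ge\alpha$.*
3. *$N(\mu,\nu)\ge\beta/2$ for all $\frac{\beta}{8\gamma}$-spread $\mu,\nu$.*

*Proof.* Partition the population using a fine finite grid on the values of $(u_x,p_x)$, so that $M$ varies by at most $\beta/4$ on each product of two cells. Let $X$ be the set of cells of positive mass. Give each cell the averages of $u$, $p$, and $w$ over its members.

Put $\theta=\epsilon+3\beta/4$. Since some envy exceeds $\epsilon+\beta$, we have $\theta<1$. With $c_x=\theta+w_x$, we get $N=\theta-\overline M$, where $\overline M$ is the group envy between cells. This gives $|N|\le2$ and part 2. The rank bound follows from $N(x,\hat x)=\langle c_x\mathbf 1-u_x,p_{\hat x}\rangle$.

Let $\mu$ be $U$-spread, and put $G_s=\{\mu/P>s\}$. Then $\mu=\int_0^UP(G_s)P_{G_s}\,ds$. In this mixture, groups of mass below $\gamma$ have total weight at most $U\gamma$. The same holds for $\nu$, so $\overline M(\mu,\nu)\le\epsilon+2U\gamma$. Taking $U=\beta/(8\gamma)$ proves part 3. □

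### 5.1 Few Classes

**Theorem 3.** *Let $(X,P)$ be a finite probability space with $P>0$. Let $N:X\times X\to[-2,2]$ have rank at most $d$, and suppose that $S=\{N\le0\}$ has mass at least $\alpha$. Let $0<\eta\le1/4$ and $\ell=\ln(2/\eta)$. Then there are $U$-spread distributions $\mu,\nu$ with $N(\mu,\nu)<\eta$, where*

$$\ln U=O\big(\kappa+\ell+\sqrt{d\kappa\ell}\big).$$

The potential in the proof charges $A$ for mutual information and $B$ for the logarithm of $\Delta=N(\mu,\nu)$. At a minimizer, each of $2d$ directions accounts for only $O(\Delta/AB)$ of $\Delta$. This is impossible once $AB$ is a large multiple of $d$. The cost is $A\kappa+B\ell$, and balancing these two terms produces the square root.

*Proof.* Set

$$A=1+3\sqrt{d\ell/\kappa},\qquad B=1+3\sqrt{d\kappa/\ell},\qquad F_0=(A+1)\kappa+B\ell,$$

$$s_0=\frac{\eta}{4dB},\qquad \zeta_0=\frac{s_0^2}{2^{10}A},\qquad U_0=\frac{3e^{2F_0}}{\zeta_0},\qquad U=\frac{U_0}{\zeta_0}.$$

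Then $AB>9d$, $F_0=2\kappa+\ell+6\sqrt{d\kappa\ell}$, and $\ln U=O(F_0)$. Suppose for contradiction that $N(\mu,\nu)\ge\eta$ for all $U$-spread $\mu,\nu$.

Among distributions $\pi$ supported on $S$ whose marginals $\mu,\nu$ are $U_0$-spread, minimize

$$F(\pi)=\mathrm{KL}(\pi\|P\otimes P)+A\,I(\pi)+B\ln\frac{N(\mu,\nu)}{\eta}.$$

All three terms are nonnegative and continuous on this compact set. The distribution $P\otimes P$ conditioned on $S$ is feasible, and by (1) its value is at most $F_0$. Fix a minimizer $\pi$, and write $\Delta=N(\mu,\nu)\ge\eta$, $f=\mu/P$, and $g=\nu/P$.

**Step 1: The spread constraints rarely bind.** Let

$$E=\{(x,\hat x):f(x)=U_0\text{ or }g(\hat x)=U_0\},\qquad\zeta=\pi(E).$$

We claim that $\zeta<\zeta_0$. Suppose not, and let $\pi_1=\pi(\cdot\mid E)$. Its marginals $\mu_1\le\mu/\zeta$ and $\nu_1\le\nu/\zeta$ are $U$-spread.

If $f(x)=U_0$, then $\mu_1(x)=\mu(x)/\zeta\ge\mu(x)$, and likewise for $g$. Hence $\pi-t(\pi_1-\pi)$ is feasible for small $t>0$. The derivative $\partial$ of $F$ in the direction $\pi_1-\pi$ is therefore at most zero. By (1),

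$$\begin{aligned}\partial={}&(A+1)\,\mathbb E_{\pi_1}\ln\frac{\pi}{\mu\otimes\nu}+\mathbb E_{\pi_1}\ln(fg)-\mathrm{KL}(\pi\|P\otimes P)-A\,I(\pi)\\&+B\,\frac{N(\mu_1,\nu)+N(\mu,\nu_1)-2\Delta}{\Delta}.\end{aligned}$$

Since $(\mu\otimes\nu)(E)\le2\zeta$, we have $\mathbb E_{\pi_1}[(\mu\otimes\nu)/\pi]\le2$. By Jensen's inequality, the first expectation is at least $-\ln2$.

On $E$ we have $1/(fg)\le(1/f+1/g)/U_0$. Also, $\mathbb E_{\pi_1}[1/f]$ and $\mathbb E_{\pi_1}[1/g]$ are at most $1/\zeta$. By Jensen's inequality again, the second expectation is at least $\ln(U_0\zeta/2)$.

The last term is at least $-2B$. Altogether,

$$\partial\ge\ln(U_0\zeta_0/2)-(A+1)\ln2-F_0-2B\ge\ln(U_0\zeta_0/2)-2F_0>0.$$

This contradiction proves the claim.

**Step 2: The second variation.** Let $\sigma=\pi(\cdot\mid E^c)$, with marginals $\mu_0,\nu_0$. Consider the Hilbert space of pairs $z=(\phi,\psi)$ of mean-zero functions on the supports of $\mu_0$ and $\nu_0$, with $\|z\|^2=\mathbb E_{\mu_0}\phi^2+\mathbb E_{\nu_0}\psi^2$. Define self-adjoint operators $T$ and $R$ by

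$$Tz=\big(\mathbb E_\sigma[\psi\mid x],\ \mathbb E_\sigma[\phi\mid\hat x]\big),\qquad\langle z,Rz\rangle=-2\,\mathbb E_{\mu_0\otimes\nu_0}[N\phi\psi].$$

The operator $T$ is a contraction in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Put $z'=z+Tz=(\phi',\psi')$, and consider

$$\pi_t(x,\hat x)=\pi(x,\hat x)+t(1-\zeta)\,\sigma(x,\hat x)\big(\phi(x)+\psi(\hat x)\big).$$

This leaves $E$ untouched, so it is feasible for small $t$ of either sign. Its marginals are $\mu_t=\mu+t(1-\zeta)\mu_0\phi'$ and $\nu_t=\nu+t(1-\zeta)\nu_0\psi'$. At $t=0$,

$$\begin{aligned}\tfrac{d^2}{dt^2}\mathrm{KL}(\pi_t\|P\otimes P)&=(1-\zeta)\langle z,z'\rangle,\\ \tfrac{d^2}{dt^2}\mathrm{KL}(\mu_t\|P)&=(1-\zeta)\,\mathbb E_{\mu_0}[\omega\,\phi'^2],\quad\text{where }\omega=(1-\zeta)\mu_0/\mu\le1,\\ \tfrac{d^2}{dt^2}\ln N(\mu_t,\nu_t)&\le-(1-\zeta)^2\langle z',Rz'\rangle/\Delta.\end{aligned}$$

We have $\mathbb E_{\mu_0}[1-\omega]\le\zeta/(1-\zeta)\le2\zeta$ and $\|z'\|_\infty\le2\|z\|_\infty$. Thus $\mathbb E_{\mu_0}[\omega\phi'^2]\ge\mathbb E_{\mu_0}\phi'^2-8\zeta\|z\|_\infty^2$. The same estimate holds for $\nu_t$.

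By (1), the first two terms of $F$ equal $(A+1)\mathrm{KL}(\pi\|P\otimes P)-A\,\mathrm{KL}(\mu\|P)-A\,\mathrm{KL}(\nu\|P)$. Put $b=(1-\zeta)B/\Delta$. Since the second derivative of $F(\pi_t)$ is nonnegative,

$$b\langle z',Rz'\rangle\le(A+1)\langle z,z'\rangle-A\|z'\|^2+16A\zeta\|z\|_\infty^2.\tag{3}$$

**Step 3: Restriction to $2d$ dimensions.** Center the rows and columns of $N$:

$$N^\circ(x,\hat x)=N(x,\hat x)-N(x,\nu_0)-N(\mu_0,\hat x)+N(\mu_0,\nu_0).$$

This matrix has rank at most $d$ and entries bounded by $8$ in absolute value. Take a singular value decomposition $-N^\circ=\sum_is_i\,\phi_i\otimes\psi_i$ in $L^2(\mu_0)\otimes L^2(\nu_0)$, with $s_i>0$. Let $W$ be spanned by the vectors $(\phi_i,0)$ and $(0,\psi_i)$ with $s_i\ge s_0$. Then $\dim W\le2d$, the space $W$ is invariant under $R$, and $R$ has norm at most $s_0$ on $W^\perp$.

For each $x$, we have $\sum_is_i^2\phi_i(x)^2=\mathbb E_{\nu_0}N^\circ(x,\cdot)^2\le64$, and similarly for the $\psi_i$. So $\|z\|_\infty\le8\|z\|/s_0$ on $W$. By Step 1, the last term of (3) is at most $\|z\|^2$ there.

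Let $T_W$ be the compression of $T$ to $W$. Let $e$ be a unit eigenvector of $T_W$ with eigenvalue $\rho\ge0$. Then $e+Te=(1+\rho)e+v$, where $v\perp W$ and $\|v\|\le1$. Apply (3) with $z=e$. Using $bs_0\le1$, we obtain

$$b(1+\rho)^2\langle e,Re\rangle\le(A+1)(1+\rho)-A(1+\rho)^2+2\le(1+\rho)(3-A\rho).$$

Consequently,

$$\rho\,\langle e,Re\rangle\le\frac{\rho\max\{3-A\rho,0\}}{b}\le\frac{9}{4Ab}.\tag{4}$$

The isometry $(\phi,\psi)\mapsto(\phi,-\psi)$ preserves $W$ and anticommutes with both $T_W$ and $R$. It reverses the signs of $\rho$ and $\langle e,Re\rangle$ together. Hence the final bound in (4) also holds for negative eigenvalues. Summing over an eigenbasis and using $b\ge B/(2\Delta)$,

$$\operatorname{tr}(T_WR|_W)\le\frac{9d}{2Ab}\le\frac{9d}{AB}\,\Delta<\Delta.\tag{5}$$

**Step 4: The trace is large.** On $W$, the operator $R$ has eigenvectors $(\phi_i,\pm\psi_i)/\sqrt2$ with eigenvalues $\pm s_i$. Since $|\mathbb E_\sigma\phi_i\psi_i|\le1$,

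$$\tfrac12\operatorname{tr}(T_WR|_W)=\sum_{i:\,s_i\ge s_0}s_i\,\mathbb E_\sigma[\phi_i\psi_i]\ge-\mathbb E_\sigma N^\circ-ds_0.$$

The distribution $\sigma$ has marginals $\mu_0,\nu_0$ and is supported on $S$. Therefore

$$-\mathbb E_\sigma N^\circ=N(\mu_0,\nu_0)-\mathbb E_\sigma N\ge N(\mu_0,\nu_0)\ge\Delta-8\zeta.$$

The last step holds because $\mu_0\otimes\nu_0$ and $\mu\otimes\nu$ are within total variation distance $2\zeta$. Both $8\zeta$ and $ds_0$ are at most $\eta/4\le\Delta/4$. Thus the trace is at least $\Delta$, contradicting (5). □

**Theorem 4.** $L^*=O(\kappa+\lambda+\sqrt{d\kappa\lambda})$.

*Proof.* Take $U$ from Theorem 3 with $\eta=\beta/2$, and let $\gamma=\beta/(8U)$. By Theorem 3, no matrix has all three properties in Lemma 1. □

### 5.2 Arbitrarily Many Classes

We now replace the logarithmic term of the potential by a concave one.

**Lemma 2.** *Let $(X,P)$ be finite with $P>0$, let $S\subseteq X\times X$ have mass at least $\alpha$, and let $A\ge1$. Let $V$ be a continuous concave function from distributions on $X$ to $[0,V_0]$. Suppose $\pi$, with marginals $\mu,\nu$, minimizes*

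$$F(\pi)=\mathrm{KL}(\pi\|P\otimes P)+A\,I(\pi)+V(\mu)$$

*among distributions supported on $S$. Then:*

1. *$\mu$ and $\nu$ are $e^{(A+1)\kappa+V_0}$-spread.*
2. *For $r=1+1/A$ and all functions $a,b\ge0$, $\ \mathbb E_\pi[a(x)b(\hat x)]\le\|a\|_{L^r(\mu)}\|b\|_{L^r(\nu)}$.*
3. *For every function $Z$ on $X$, $\ V(\mu)-\mathbb E\,V(\mu(\cdot\mid Z))\le H_\mu(Z)$.*

*Proof.* As before, $F(\pi)\le(A+1)\kappa+V_0$. For $\pi'$ supported within the support of $\pi$, put $\pi_t=(\pi-t\pi')/(1-t)$. This is feasible for small $t>0$.

For part 1, let $\pi'$ be $\pi$ conditioned on its first coordinate being $x$. The function $\Phi=A\,I+V$ is nonnegative, and it is concave on the segment from $\pi'$ to $\pi_t$. So $\Phi(\pi_t)\le\Phi(\pi)/(1-t)$. Hence

$$0\le F(\pi_t)-F(\pi)\le t\Big(F(\pi)-\mathbb E_{\pi'}\ln\frac{\pi}{P\otimes P}\Big)+O(t^2).$$

The expectation equals $\ln(\mu(x)/P(x))+\mathrm{KL}(\pi(\cdot\mid x)\|P)$. Thus $\ln(\mu(x)/P(x))\le F(\pi)$. The argument for $\nu$ is the same.

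For part 2, expand $0\le tF(\pi')+(1-t)F(\pi_t)-F(\pi)$ using (1) and (2). The contribution of $V$ is nonpositive. The relative entropies of $\pi_t$ and its marginals from $\pi$ and its marginals are $O(t^2)$. Letting $t\to0$ gives, for the marginals $\mu',\nu'$ of $\pi'$,

$$\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)\le r\,\mathrm{KL}(\pi'\|\pi).$$

We may assume $\mathbb E_\pi[ab]>0$. Taking $\pi'$ proportional to $\pi ab$ gives

$$\begin{aligned}r\ln\mathbb E_\pi[ab]&=\mathbb E_{\mu'}\ln a^r+\mathbb E_{\nu'}\ln b^r-r\,\mathrm{KL}(\pi'\|\pi)\\&\le\mathbb E_{\mu'}\ln\frac{a^r\mu}{\mu'}+\mathbb E_{\nu'}\ln\frac{b^r\nu}{\nu'}\le\ln\mathbb E_\mu a^r+\ln\mathbb E_\nu b^r.\end{aligned}$$

For part 3, condition $\pi$ on $Z(x)$. On average this raises the first term of $F$ by $H_\mu(Z)$, by (2), and does not raise $I$. By minimality, it cannot lower $F$. □

**Theorem 5.** *For every $d$, $\ L^*=O\big(\lambda(\kappa+\sqrt{\kappa/\beta})\big)$.*

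*Proof.* Take the objects given by Lemma 1. Set

$$D=\min\Big\{\sqrt{\frac\kappa\beta},\frac1\beta\Big\},\qquad A=\frac{16\ln(eD)}{D\beta},\qquad\Lambda=\ln\Big(1+\frac8\beta\Big).$$

Write $a_y(x)=u_x(y)$ and $b_y(\hat x)=p_{\hat x}(y)$. The variable $Z_y=\lfloor8a_y/\beta\rfloor$ always has entropy at most $\Lambda$. Apply Lemma 2 with

$$V(\mu)=2\sum_y\min\big\{D\Lambda\,\mathbb E_\mu a_y,\ H_\mu(Z_y)\big\}.$$

Each summand is concave, and normalization gives $V\le2D\Lambda$. Since $\pi$ is supported on $S$,

$$N(\mu,\nu)\le N(\mu,\nu)-\mathbb E_\pi N=\sum_y\operatorname{Cov}_\pi(a_y,b_y).\tag{6}$$

Call class $y$ *heavy* if $\mathbb E_\mu a_y\ge1/D$, and *light* otherwise.

**Heavy classes.** A heavy class contributes $2H_\mu(Z_y)$ to $V$. Conditioning on $Z_y$ removes this contribution and, on average, raises no other. Part 3 of Lemma 2 gives $2H_\mu(Z_y)\le H_\mu(Z_y)$. So $Z_y$ is constant on the support of $\mu$, and $|a_y-\mathbb E_\mu a_y|\le\beta/8$ there. Since $\sum_yb_y=1$, the heavy classes contribute at most $\beta/8$ to (6).

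**Light classes.** Let $\xi=2/(A+1)$, so that $\|a\|_r\le\|a\|_1^{1-\xi}\|a\|_2^\xi$. Consider any set of classes on which

$$m:=\sum_y\|a_y\|_1\|b_y\|_1\le s,\qquad\sum_y\|a_y\|_2\|b_y\|_2\le K,$$

where $s\le K$ and $\xi\ln(eK/s)\le1$. Part 2 of Lemma 2, Hölder's inequality, and the weighted AM–GM inequality give

$$\begin{aligned}\sum_y\operatorname{Cov}_\pi(a_y,b_y)&\le m^{1-\xi}K^\xi-m\le(K/s)^\xi(m+\xi s)-m\\&\le s\big((eK/s)^\xi-1\big)\le2s\xi\ln(eK/s).\end{aligned}\tag{7}$$

For the light classes we may take $s=1/D$. We may also take $K=1$, by Cauchy–Schwarz and $\|u_x\|_2,\|p_x\|_2\le1$. Since $\xi\ln(eD)\le D\beta/8\le1$, inequality (7) bounds their contribution by $\beta/4$.

Thus $N(\mu,\nu)<\beta/2$. By part 1 of Lemma 2, this contradicts Lemma 1 once

$$\ln(1/\gamma)\ge(A+1)\kappa+2D\Lambda+\ln(8/\beta).$$

The right side is $O(\lambda(\kappa+\sqrt{\kappa/\beta}))$. □

## 6 ENVY THAT LARGE GROUPS CANNOT DETECT

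To prove $L^*\ge L$, it suffices to give an $(e^{-L},0)$-GEF classifier that is not $(\alpha,\beta)$-EF. We may use fewer than $d$ classes, giving the others zero utility and zero probability. Note that a group of mass at least $e^{-L}$ has $\mathrm{KL}(P_G\|P)\le L$.

**Lemma 3.** $L^*\ge\kappa/10$.

*Proof.* Use two classes and three types of individuals. Types 1 and 2 have mass $2\sqrt\alpha$ each and utility $(1,0)$. Type 3 has the remaining mass and utility $(0,1)$. Give the first class to type 2 and the second class to everyone else.

Type 1 has envy $1$ for type 2, and these pairs have mass $4\alpha$. No other envy is positive, and type 3 has envy $-1$ for type 2. A group of mass at least $6\sqrt\alpha$ contains at least as much of type 3 as of type 1, so it envies no group. Finally, $\kappa/2-\ln6\ge\kappa/10$. □

### 6.1 A Construction from Disjointness

**Theorem 6.** $L^*=\Omega\Big(\kappa+\sqrt{\kappa\min\{d,\,1/(\beta\lambda^2)\}}\Big)$.

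*Proof.* Fix integers $t\ge1$ and $q=2^j\ge4$. Individuals are uniform on $\mathbb Z_q^t$, and we identify $\mathbb Z_q$ with the $j$-bit strings. A class is a pair $(i,s)$, where $i\in[t]$ and $s$ is a nonempty string of at most $j$ bits. There are fewer than $2tq$ classes.

Let $v_x$ be uniform on the $tj$ classes $(i,s)$ in which $s$ is a prefix of $x_i$. Let $u_x$ be uniform on the classes obtained from these by flipping the last bit of $s$. In coordinate $i$, the supports of $u_x$ and $v_{\hat x}$ share one class if $x_i\ne\hat x_i$, determined by the first differing bit. Otherwise they share none. Hence

$$\langle u_x,v_{\hat x}\rangle=\frac{t-C(x,\hat x)}{(tj)^2},\qquad\text{where }C(x,\hat x)=|\{i:x_i=\hat x_i\}|.$$

Put $\delta=1/(2q)$ and $p_x=(1-\delta)v_{x+\mathbf 1}+\delta v_x$. Then

$$M(x,\hat x)=\frac{\delta t-(1-\delta)\,C(x,\hat x+\mathbf 1)-\delta\,C(x,\hat x)}{(tj)^2}.\tag{8}$$

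**Individual envy.** Both counts in (8) vanish with probability $(1-2/q)^t>e^{-3t/q}$. The envy is then $1/(2qtj^2)$.

**Group envy.** Let $\mu,\nu$ have relative entropy at most $L=t/32$ from the uniform distribution. Let $\tau_i$ be the total variation distance between their $i$th marginals $\mu_i,\nu_i$. Pinsker's inequality and Cauchy–Schwarz give $\sum_i\tau_i\le\sqrt{2tL}=t/4$. Therefore

$$C(\mu,\nu)\ge\sum_i\sum_{c\in\mathbb Z_q}\min\{\mu_i(c),\nu_i(c)\}^2\ge\sum_i\frac{(1-\tau_i)^2}{q}\ge\frac t{2q}=\delta t.$$

Shifting by $\mathbf 1$ preserves relative entropy from the uniform distribution, so this bound applies to both counts in (8). The classifier is thus $(e^{-t/32},0)$-GEF.

**Parameters.** Let $n=\min\{d,1/(\beta\log_2^2(1/\beta))\}$. If $n<16\kappa$, Lemma 3 suffices. Otherwise, let $q$ be the largest power of two with $\kappa q^2\le n$, and let $t=\lfloor\kappa q/3\rfloor$. Then $2tq<n\le d$ and $j\le\log_2(1/\beta)$. So envy exceeds $\beta$ with probability greater than $\alpha$. Since $t\ge\sqrt{\kappa n}/12$, the theorem follows together with Lemma 3. □

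Taking $t=q/256$ instead makes more than 99% of pairs envious, with fewer than $512t^2$ classes. This is the example from Section 1.1.

### 6.2 A Construction from Orthogonality

The next result shows that the factor $\sqrt\lambda$ in Theorem 4 cannot be removed.

**Theorem 7.** *If $\alpha\le\beta\le(25d)^{-4}$, then $L^*=\Omega(\kappa+\sqrt{d\kappa\lambda})$.*

*Proof.* Let $m=\lfloor\kappa/\lambda\rfloor\ge1$. If $d<8m$, Lemma 3 suffices. Otherwise, let $n\ge2$ be the largest even integer with $d':=2mn^2\le d$. Put $\tau=\beta^{1/4}$.

An individual is a tuple $x=(x_1,\dots,x_m)$ of independent uniform unit vectors in $\mathbb R^n$. Let $Q$ be the block-diagonal matrix made of $n/2$ planar rotations through the angle $\arccos\tau$. Then $\langle v,Qv\rangle=\tau$ for every unit vector $v$.

The classes are the tuples $(i,j,j',s)\in[m]\times[n]^2\times\{\pm1\}$. Define

$$u_x(i,j,j',s)=\frac{1-s\,(x_i)_j(x_i)_{j'}}{d'},\qquad p_x(i,j,j',s)=\frac{1+s\,(Qx_i)_j(Qx_i)_{j'}}{d'}.$$

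Both are probability vectors. Summing over the classes gives

$$M(x,\hat x)=\frac{2}{d'^2}\sum_{i=1}^m\big(\tau^2-\langle x_i,Q\hat x_i\rangle^2\big).\tag{9}$$

**Individual envy.** The inner product of two independent uniform unit vectors has absolute value at most $\tau/2$ with probability at least $\tau/4$. For $n=2$ this probability is $(2/\pi)\arcsin(\tau/2)$, and for $n>2$ the absolute value has a nonincreasing density on $[0,1]$. So the event holds for all $i$ with probability at least $(\tau/4)^m>\beta^m\ge\alpha$. The envy then exceeds $\tau^2/d^2\ge\beta$.

**Group envy.** Let $G,\widehat G$ have mass at least $e^{-L}$, where $L=mn\lambda/16$. Let $L_i$ be the relative entropy of the law of $x_i$ under $P_G$ from the uniform law, and let $\Sigma_i=\mathbb E_{P_G}[x_ix_i^\top]$. Define $\widehat L_i$ and $\widehat\Sigma_i$ likewise for $Q\hat x_i$ under $P_{\widehat G}$. Then $\sum_i(L_i+\widehat L_i)\le2L$.

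Multiply $x_i$ by an independent radius with density $nr^{n-1}$ on $[0,1]$. The result has relative entropy $L_i$ from the uniform law on the unit ball, whose volume is at least $(2/\sqrt n)^n$. Its differential entropy is therefore at least $n\ln(2/\sqrt n)-L_i$. Its covariance is at most $\Sigma_i$ in the semidefinite order. Since Gaussians maximize entropy for a given covariance,

$$(\det\Sigma_i)^{1/n}\ge\frac{4}{2\pi en}\,e^{-2L_i/n}\ge\frac{e^{-2L_i/n}}{5n}.$$

The same holds for $\widehat\Sigma_i$. By the AM–GM inequality,

$$\mathbb E\langle x_i,Q\hat x_i\rangle^2=\operatorname{tr}(\Sigma_i\widehat\Sigma_i)\ge n\,(\det\Sigma_i\det\widehat\Sigma_i)^{1/n}\ge\frac{e^{-2(L_i+\widehat L_i)/n}}{25n}.$$

By Jensen's inequality, the average over $i$ is at least $e^{-4L/(mn)}/(25n)=\tau/(25n)\ge\tau^2$. By (9), the group envy is nonpositive.

Finally, $n\ge\frac12\sqrt{d/(2m)}$ and $m\ge\kappa/(2\lambda)$, so $L=\Omega(\sqrt{d\kappa\lambda})$. Lemma 3 supplies the remaining term. □

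### 6.3 Utilities Without Normalization

Balcan et al. [2] allow arbitrary $u_x\in[0,1]^d$. Our methods also apply to that model, where the answer is different.

**Theorem 8.** *Without normalization, the threshold is within a factor $O(\ln(d/\beta))$ of $\kappa+\min\{\sqrt{\kappa d},\ \kappa/\beta\}$.*

*Proof.* Lemma 1 holds with $u_x\in[0,1]^d$ by the same proof, so Theorem 4 is unchanged. Next, apply Lemma 2 with $V=0$ and $A=16\ln(ed)/\beta$. Inequality (7), used on all classes with $s=1$ and $K=\sqrt d$, bounds (6) by $\beta/4$. This gives the upper bound $O(\kappa\ln(ed)/\beta)$.

For the lower bound, multiply the utilities in Theorem 6 by $tj$. The envy exhibited there becomes $1/(2qj)$. Let $q$ be the largest power of two not exceeding

$$\min\Big\{\sqrt{d/\kappa},\ \frac1{4\beta\log_2(1/\beta)}\Big\},$$

and let $t=\lfloor\kappa q/3\rfloor$. If this minimum is at least $4$, we obtain the lower bound $t/32=\Omega(\min\{\sqrt{\kappa d},\kappa/(\beta\lambda)\})$. Lemma 3 covers the other case and the term $\kappa$. □

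## 7 DISCUSSION

Group envy-freeness does recover envy-freeness as the protected groups shrink, and with normalized utilities it does so uniformly in the number of classes. The rate, however, separates it from group equitability and statistical parity. With many classes, halving the worst-case mean envy requires multiplying $\ln(1/\gamma)$ by roughly $\sqrt2$. The close agreement between group and individual constraints in the simulations of [13] therefore has no worst-case counterpart. An auditor concerned with individual envy should sample pairs of individuals as well as compare groups.

Several questions remain. Outside the range $\alpha\le\beta\le(25d)^{-4}$, our bounds can differ by powers of $\ln(1/\beta)$. In particular, they give no upper bound for $\beta=0$. Our upper bounds show that envious groups exist, but we give no efficient algorithm for finding them. Finally, our constructions show what group constraints permit. It would be useful to know for which natural losses and hypothesis classes a constrained learner actually selects such classifiers.

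## REFERENCES

[1] L. Babai, P. Frankl, and J. Simon. 1986. Complexity classes in communication complexity theory. In *FOCS*.

[2] M.-F. Balcan, T. Dick, R. Noothigattu, and A. D. Procaccia. 2019. Envy-free classification. In *NeurIPS*.

[3] B. Barak, P. Kothari, and D. Steurer. 2017. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*.

[4] B. Barak, P. Raghavendra, and D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*.

[5] R. Bottesch, D. Gavinsky, and H. Klauck. 2015. Correlation in hard distributions in communication complexity. In *APPROX/RANDOM*.

[6] E. Carlen and D. Cordero-Erausquin. 2009. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19.

[7] T. Cover and J. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[8] V. Do, S. Corbett-Davies, J. Atif, and N. Usunier. 2022. Online certification of preference-based fairness for personalized recommender systems. In *AAAI*. arXiv:2104.14527.

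[9] R. Eldan. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

[10] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. 2025. The communication complexity of distributed estimation. arXiv:2511.21015.

[11] W. T. Gowers, B. Green, F. Manners, and T. Tao. 2025. On a conjecture of Marton. *Annals of Mathematics* 201.

[12] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

[13] S. Hossain, A. Mladenovic, and N. Shah. 2020. Designing fairly fair classifiers via economic fairness notions. In *The Web Conference*. Submission version titled *Economic Notions of Fairness for Machine Learning*.

[14] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. 2024. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

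[15] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. 2018. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*.

[16] M. Kim, O. Reingold, and G. Rothblum. 2018. Fairness through computationally-bounded awareness. In *NeurIPS*.

[17] S. Lovett. 2016. Communication is bounded by root of rank. *Journal of the ACM* 63.

[18] A. Sherstov. 2012. The communication complexity of gap Hamming distance. *Theory of Computing* 8.

[19] B. Sudakov and I. Tomon. 2023. Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524.
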